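# A Simple Proof of Low Tubal Rank Tensor Recovery from Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of [Lu *et al.*, 2018] states that Tensor Nuclear Norm (TNN) minimization recovers an $n_1\times n_2\times n_3$ tensor of tubal rank $r$ from $3r(n_1+n_2-r)n_3+1$ Gaussian measurements, with a corresponding guarantee under noise. Given Gordon's escape theorem, its content is a bound on a Gaussian width. We prove this bound by bidiagonalizing a Gaussian matrix and clipping its two diagonals. The estimate needs no atomic norm, tensor subdifferential, Slepian comparison or concentration inequality, and it treats real and complex Fourier slices together. It also avoids a spectral norm estimate in the original proof which fails for large $n_3$. A short supplement shows that the failure probability tends to zero even at the smallest permitted number of measurements.

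## 1 Introduction

A structured signal can often be determined from far fewer linear measurements than it has entries. The usual method is to minimize a suitable norm over all signals consistent with the data. For Gaussian measurements, the escape theorem of [Gordon, 1988] reduces the analysis to the Gaussian width of the set of descent directions of the norm [Rudelson and Vershynin, 2008; Chandrasekaran *et al.*, 2012].

For a real $n_1\times n_2$ matrix of rank $r$ and the nuclear norm, the squared width is at most $3r(n_1+n_2-r)$ [Chandrasekaran *et al.*, 2012]. The shortest proof known to us is in [Tropp, 2015, Section 4.4]. It scales a subgradient by the spectral norm of a Gaussian block, and controls that norm by the Slepian and Poincaré inequalities. The dual certificate argument of [Candès and Recht, 2013] relies on a tail bound for the same norm.

The work [Lu *et al.*, 2018] carries the width method over to tensors. It represents TNN as an atomic norm, describes the normal cone through the tensor SVD, and estimates the tensor spectral norm by Gaussian comparison, concentration and integration of the tail. That norm is a maximum over $n_3$ slices, however, and the estimate omits the cost of the maximum (see Section 4). The later work [Zhang *et al.*, 2019] proves a restricted isometry property from $O(r(n_1+n_2+1)n_3)$ measurements using covering numbers and chaos processes. It does not give the constant 3.

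In this work, we prove both the exact and the robust parts of Theorem 4 in [Lu *et al.*, 2018], with the stated constants and for all tensor sizes. First, we use one deterministic threshold for all Fourier slices, so that the maximum over slices is replaced by a sum. Such thresholds are standard [Stojnic, 2009; Oymak and Hassibi, 2010; Amelunxen *et al.*, 2014]. They lead to the distance from a Gaussian matrix to a spectral norm ball, which [Amelunxen *et al.*, 2014] evaluates asymptotically by the Marchenko–Pastur law. Second, we bound this distance in every dimension by clipping the entries of the bidiagonal model of [Silverstein, 1985; Dumitriu and Edelman, 2002]. This step requires only the moments of a chi variable, and to our knowledge it is new.

## 2 Notations and Preliminaries

Tensors are real and are written as $\mathcal X$, with frontal slices $X^{(1)},\dots,X^{(n_3)}$. For real or complex matrices, $\langle A,B\rangle=\operatorname{Re}\operatorname{Tr}(A^*B)$. The spectral, nuclear and Frobenius norms are $\|A\|$, $\|A\|_*$ and $\|A\|_F$. We write $x_+=\max(x,0)$.

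The Fourier slices of $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$ are

$$\bar X_k=\frac1{\sqrt{n_3}}\sum_{l=0}^{n_3-1}e^{-2\pi \mathrm{i}kl/n_3}X^{(l+1)},\qquad k=0,\dots,n_3-1.$$

With this normalization, $\langle\mathcal X,\mathcal Y\rangle=\sum_k\langle\bar X_k,\bar Y_k\rangle$. The entries of $\bar X_k$ lie in the field $\mathbb F_k$, where $\mathbb F_k=\mathbb R$ if $n_3$ divides $2k$ and $\mathbb F_k=\mathbb C$ otherwise.

**Definition 1.** *(Tubal rank and TNN, in Fourier form) [Lu et al., 2018]*

$$\operatorname{rank}_t(\mathcal X)=\max_k\operatorname{rank}(\bar X_k),\qquad \|\mathcal X\|_*=\frac1{\sqrt{n_3}}\sum_k\|\bar X_k\|_*.$$

A standard Gaussian array over $\mathbb R$ has independent $\mathcal N(0,1)$ entries. Over $\mathbb C$, all real and imaginary parts are independent $\mathcal N(0,1/2)$. The law of a standard Gaussian matrix is invariant under multiplication by unitary matrices over its field.

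If $\mathcal G$ is a standard Gaussian tensor, then $\bar G_k$ is standard Gaussian over $\mathbb F_k$. Indeed, its entries come from different tubes, and each entry $g$ is centered Gaussian with $\mathbb E|g|^2=1$. When $\mathbb F_k=\mathbb C$, we also have $\mathbb Eg^2=n_3^{-1}\sum_le^{-4\pi \mathrm{i}kl/n_3}=0$.

**Definition 2.** *(Gaussian width) The width of a nonempty subset $\Omega$ of the unit sphere of $\mathbb R^q$ is $\omega(\Omega)=\mathbb E\sup_{z\in\Omega}\langle g,z\rangle$, where $g$ is standard Gaussian.*

Let $\lambda_m$ be the mean length of a standard Gaussian vector in $\mathbb R^m$, and recall that $\lambda_m\ge\sqrt{m-1}$. We quote one general theorem, on which the original proof also rests.

**Theorem 1.** *(Escape theorem) [Gordon, 1988; Foucart and Rauhut, 2013, Theorem 9.21] Let $A\in\mathbb R^{m\times q}$ be standard Gaussian and $\Omega$ be as in Definition 2. For every $u\ge0$,*

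$$\mathbb P\Big[\inf_{z\in\Omega}\|Az\|_2\le\lambda_m-\omega(\Omega)-u\Big]\le e^{-u^2/2}.$$

## 3 The Gaussian Width Is Controlled Slice by Slice

Fix $\mathcal M\in\mathbb R^{n_1\times n_2\times n_3}$ of tubal rank $r\ge1$ (recovery of the zero tensor is trivial). Throughout the paper,

$$a=n_1-r,\qquad b=n_2-r,\qquad d=r(n_1+n_2-r)n_3,$$

and $\omega$ is the width of the set of unit descent directions

$$\Omega=\{\mathcal H/\|\mathcal H\|_F:\ \mathcal H\ne0,\ \|\mathcal M+\mathcal H\|_*\le\|\mathcal M\|_*\}.$$

For $t\ge0$, define

$$R(t)=\max_{\mathbb F\in\{\mathbb R,\mathbb C\}}\ \mathbb E\min_{\|W\|\le t}\|\Gamma-W\|_F^2,$$

where $\Gamma,W\in\mathbb F^{a\times b}$ and $\Gamma$ is standard Gaussian. If $ab=0$, then $R(t)=0$.

**Theorem 2.** *For every $t\ge0$,*

$$\omega^2\le d+rn_3\big(t^2+R(t)\big).\tag{1}$$

*Proof.* Take a full SVD $\bar M_k=U_k\operatorname{diag}(\Sigma_k,0)V_k^*$ over $\mathbb F_k$, where $\Sigma_k$ is $r\times r$ and may be singular. Let $\mathcal G$ be a standard Gaussian tensor. Then $U_k^*\bar G_kV_k$ is standard Gaussian over $\mathbb F_k$. Let $W_k$ be the matrix of spectral norm at most $t$ nearest to its lower right $a\times b$ block, and set

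$$Z_k=U_k\begin{bmatrix}tI_r&0\\0&W_k\end{bmatrix}V_k^*.$$

We have $\|Z_k\|\le t$ and $\langle Z_k,\bar M_k\rangle=t\|\bar M_k\|_*$. Thus $\|\mathcal M+\mathcal H\|_*\le\|\mathcal M\|_*$ implies

$$\sum_k\langle Z_k,\bar H_k\rangle\le t\sum_k\big(\|\bar M_k+\bar H_k\|_*-\|\bar M_k\|_*\big)\le0.$$

For every $\mathcal H\in\Omega$, the Cauchy–Schwarz inequality now gives

$$\langle\mathcal G,\mathcal H\rangle\le\sum_k\langle\bar G_k-Z_k,\bar H_k\rangle\le\Big(\sum_k\|\bar G_k-Z_k\|_F^2\Big)^{1/2}.$$

Outside its lower right block, $U_k^*\bar G_kV_k$ has $r(n_1+n_2-r)$ entries, all with mean zero and variance one. Hence, by Jensen's inequality,

$$\omega^2\le\sum_k\mathbb E\|\bar G_k-Z_k\|_F^2\le n_3\big(r(n_1+n_2-r)+rt^2+R(t)\big).$$

This implies (1) because $r\ge1$. □

Only the law of each individual slice was used, so the dependence between conjugate slices plays no role.

## 4 Low-rank Tensor Recovery from Gaussian Measurements

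Appendix A constructs a threshold with $t^2+R(t)\le2(a+b+1)$. Together with (1), it yields the width bound.

**Theorem 3.** *Every tensor $\mathcal M$ of tubal rank $r\ge 1$ satisfies $\omega^2\le3d=3r(n_1+n_2-r)n_3$.*

Given a linear map $\Phi$, data $\mathbf y$ and a noise level $\delta\ge0$, consider the program

$$\min_{\mathcal X}\|\mathcal X\|_*,\quad\text{s.t. }\|\mathbf y-\Phi(\mathcal X)\|_2\le\delta.\tag{2}$$

Theorems 1 and 3 give the main result.

**Theorem 4.** *Let $\Phi:\mathbb R^{n_1\times n_2\times n_3}\to\mathbb R^m$ have independent $\mathcal N(0,1/m)$ entries. Let $0\le\epsilon<1$ and*

$$m\ge\frac{3r(n_1+n_2-r)n_3+1}{(1-\epsilon)^2}.$$

*Then $\Delta:=\lambda_m-\epsilon\sqrt m-\sqrt{3d}\ge0$, and the following hold with probability at least $1-e^{-\Delta^2/2}$:*

*(1) **exact recovery:** if $\mathbf y=\Phi(\mathcal M)$ and $\delta=0$, then $\mathcal M$ is the unique solution of program (2);*

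*(2) **robust recovery:** if $\epsilon>0$ and $\|\mathbf y-\Phi(\mathcal M)\|_2\le\delta$, then every solution $\hat{\mathcal X}$ of program (2) satisfies $\|\hat{\mathcal X}-\mathcal M\|_F\le2\delta/\epsilon$.*

*Proof.* The function $x-\sqrt{x^2-1}$ decreases on $[1,\infty)$. Comparing its values at $\sqrt m$ and $(1-\epsilon)\sqrt m$ gives

$$\sqrt{m-1}-\epsilon\sqrt m\ge\sqrt{(1-\epsilon)^2m-1}\ge\sqrt{3d},$$

so $\Delta\ge0$. Apply Theorem 1 to $\sqrt m\,\Phi$ with

$$u=\Delta+\sqrt{3d}-\omega,\tag{3}$$

which is at least $\Delta$ by Theorem 3. With probability at least $1-e^{-u^2/2}$, we obtain $\|\Phi(\mathcal H)\|_2>\epsilon$ for all $\mathcal H\in\Omega$.

On this event, let $\hat{\mathcal X}\ne\mathcal M$ be a solution. Since $\mathcal M$ is feasible, the direction of $\hat{\mathcal X}-\mathcal M$ belongs to $\Omega$. Therefore

$$\epsilon\|\hat{\mathcal X}-\mathcal M\|_F<\|\Phi(\hat{\mathcal X}-\mathcal M)\|_2\le2\delta.$$

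This is impossible when $\delta=0$, and it gives the error bound when $\epsilon>0$. □

Taking $\epsilon=0$ gives the exact recovery condition $m\ge3d+1$ of [Lu *et al.*, 2018]. Their robust condition has $3/2$ in place of our $1$, so it is covered as well. The words "with high probability" in their statement refer to Corollary 3.3 of [Chandrasekaran *et al.*, 2012], which with the width bound $\sqrt{3d}$ gives the probability in Theorem 4.

That probability is close to one only if $m$ exceeds the threshold by some margin. The next result, proved in Appendix B, removes the need for a margin. It is not used in the proof of Theorem 4.

**Theorem 5.** *There is a universal constant $c>0$ such that the failure probability in Theorem 4 is at most*

$$\exp\big(-\Delta^2/2-c\,rn_3\log^2(n_1+n_2)\big).$$

We finally explain why we do not use the threshold of the original proof. That threshold is random, and equals the largest spectral norm among the $n_3$ lower right blocks. It is estimated by Lemma 8 in the arXiv version of [Lu *et al.*, 2018]. For a $1\times1\times n_3$ tensor, that lemma asserts $\mathbb E\max_k|\bar G_k|\le2$. But the $\bar G_k$ include $\lfloor(n_3-1)/2\rfloor$ independent complex Gaussians, so the left side has order $\sqrt{\log n_3}$. For $n_1=n_2=2$ and $r=1$, the random threshold thus gives a bound of order $n_3\log n_3$ on $\omega^2$, whereas Theorem 3 gives $9n_3$.

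## 5 Conclusion

We gave an elementary proof of the width bound behind exact and robust low tubal rank recovery. A common threshold reduces the tensor problem to one Gaussian matrix, and bidiagonalization reduces the matrix problem to a scalar inequality. For $n_3=1$, the argument also proves the classical width bound for low-rank matrices without any estimate of the largest singular value of a Gaussian matrix.

## Appendix

## A Proof of Theorem 3

Subsection A.1 contains the bidiagonal model and a scalar inequality, and subsection A.2 combines them. Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\xi_j$ denote the length of a standard Gaussian vector in $\mathbb F^j$.

### A.1 Some Lemmas

**Lemma 6.** *[Silverstein, 1985; Dumitriu and Edelman, 2002] Let $\Gamma\in\mathbb F^{a\times b}$ be standard Gaussian. There are random unitary matrices $P,Q$ over $\mathbb F$ such that $B=P\Gamma Q$ is lower bidiagonal, with $B_{ii}$ distributed as $\xi_{b+1-i}$ and $B_{i+1,i}$ distributed as $\xi_{a-i}$.*

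*Proof.* Multiply on the right by a unitary matrix, depending only on the first row, which turns that row into $(\xi_b,0,\dots,0)$. The other rows remain standard Gaussian. Multiply these $a-1$ rows on the left by a unitary matrix, depending only on their first column, which turns that column into $(\xi_{a-1},0,\dots,0)^\top$. The lower right $(a-1)\times(b-1)$ block remains standard Gaussian.

Repeat on this block until no rows or no columns are left. The left multiplication never touches the first row of the current block, so the entries already produced are preserved. □

**Lemma 7.** *For every integer $n\ge1$ there is $s_n\ge0$, the same for both fields, such that*

$$2s_n^2+\sum_{j=1}^{n-1}\mathbb E(\xi_j-s_n)_+^2\le2n.$$

*Proof.* Let $p\ge1$ be an integer. The moment $\mathbb E\xi_j^{2p}$ equals $\prod_{i=0}^{p-1}(j+2i)$ over $\mathbb R$ and $\prod_{i=0}^{p-1}(j+i)$ over $\mathbb C$. Both are at most $(j+p-1)^p$ by the AM–GM inequality. Comparison with an integral gives

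$$\sum_{j=1}^{n-1}\mathbb E\xi_j^{2p}\le\frac{(n+p-1)^{p+1}}{p+1}.\tag{4}$$

For $y>0$, the function $x^p$ on $x\ge0$ lies above its tangent at $\sqrt y$. Taking positive parts and squaring gives

$$\big(x-(1-\tfrac1p)\sqrt y\big)_+^2\le\frac{x^{2p}}{p^2y^{p-1}}.\tag{5}$$

Now choose $p=\lceil\sqrt n\rceil$, $y=n+p-1$ and $s_n^2=(1-\frac1p)n$. Since $(p-1)^2\le n$, we have $(1-\frac1p)y\le n$, and so $s_n\ge(1-\frac1p)\sqrt y$. Also $y\le p(p+1)$ and $y\le2n$. By (4) and (5),

$$\sum_{j=1}^{n-1}\mathbb E(\xi_j-s_n)_+^2\le\frac{y^2}{p^2(p+1)}\le\frac{2n}{p}=2n-2s_n^2.\qquad\square$$

### A.2 Proof of Theorem 3

*Proof.* If $ab=0$, take $t=0$ in (1). Otherwise let $t=s_{b+1}+s_a$, and let $B=P\Gamma Q$ be as in Lemma 6. Form $B'$ by replacing each diagonal entry $x$ of $B$ by $\min(x,s_{b+1})$ and each subdiagonal entry $x$ by $\min(x,s_a)$.

The two diagonals of $B'$, viewed as separate matrices, have spectral norms at most $s_{b+1}$ and $s_a$. Hence $W=P^*B'Q^*$ satisfies $\|W\|\le t$. By Lemma 6,

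$$\mathbb E\|\Gamma-W\|_F^2=\mathbb E\|B-B'\|_F^2\le\sum_{j=1}^{b}\mathbb E(\xi_j-s_{b+1})_+^2+\sum_{j=1}^{a-1}\mathbb E(\xi_j-s_a)_+^2.$$

Add $t^2\le2s_{b+1}^2+2s_a^2$ and apply Lemma 7 twice. As this works for both fields,

$$t^2+R(t)\le2(a+b+1)\le2(n_1+n_2-r).$$

Substituting into (1) gives $\omega^2\le3d$. □

## B Proof of Theorem 5

To gain a margin in Theorem 3, we apply (5) to the singular values of $B$ instead of its entries, using the classical trace moment method.

*Proof.* Set $N=a+b+1$, $p=\lceil\sqrt{N/2}\rceil$ and $L=N+2p-2$, so that $|L-2p^2|<2p$. Define $\rho\in(0,1]$ by $\binom p{\lfloor p/2\rfloor}=2^{p-1}\rho^p$. We first show that, over either field,

$$\mathbb E\operatorname{Tr}(\Gamma\Gamma^*)^p\le\frac{2^{p-1}\rho^pL^{p+1}}{p+1}.\tag{6}$$

This is trivial if $ab=0$. Otherwise split the matrix of Lemma 6 as $B=D+K$, with $D$ diagonal and $K$ subdiagonal. Define $\alpha,\beta\ge0$ by $\alpha^p=\sum_i\mathbb EB_{ii}^{2p}$ and $\beta^p=\sum_i\mathbb EB_{i+1,i}^{2p}$.

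Expand $(BB^*)^p$ into words. A word has trace zero unless $K$ and $K^*$ occur the same number $l$ of times, and there are $\binom pl^2$ such words. The trace of each is a sum over $i$ of products of $2p-2l$ diagonal and $2l$ subdiagonal entries. Their indices are fixed shifts of $i$, with entries out of range taken as zero. Hölder's inequality, applied to the sum and the expectation together, bounds the expected trace by $\alpha^{p-l}\beta^l$. Thus

$$\mathbb E\operatorname{Tr}(\Gamma\Gamma^*)^p\le\sum_{l=0}^p\binom pl^2\alpha^{p-l}\beta^l\le2^{p-1}\rho^p(\alpha+\beta)^p.$$

By (4),

$$(p+1)^{1/p}(\alpha+\beta)\le(b+p)^{1+1/p}+(a+p-1)^{1+1/p}\le L^{1+1/p},$$

which proves (6).

Next take $t=(1-\frac1p)\sqrt{2\rho L}$ and clip the singular values of $\Gamma$ at $t$. Using (5) with $y=2\rho L$, and then (6), we get

$$t^2+R(t)\le\rho J,\qquad J:=2L\Big(1-\frac1p\Big)^2+\frac{L^2}{p^2(p+1)}.$$

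Here $J<2N$, because

$$p^2(p+1)(J-2N)=(L-2p^2)^2-4p^2-2(p-1)L<0.$$

The quantity $2N-\rho J$ is therefore positive, is at least $2N(1-\rho)$, and depends only on $N$. Stirling's formula gives $\rho^p=O(p^{-1/2})$, so $1-\rho\ge(\log p)/(4p)$ for all large $p$. Hence

$$2N-\rho J\ge c_1\sqrt N\log(2N)\qquad\text{for all }N\ge1,$$

where $c_1,c_2,c_3$ denote positive universal constants.

Finally, let $n=n_1+n_2-r=N+r-1$, so that $d=rnn_3$. By (1),

$$3d-\omega^2\ge rn_3\big(2(r-1)+c_1\sqrt N\log(2N)\big)\ge c_2\,rn_3\sqrt n\log(2n).$$

The last step holds because one of $N$ and $r-1$ is at least $n/2$. Since $2n\ge n_1+n_2$, it follows that

$$\sqrt{3d}-\omega\ge\frac{3d-\omega^2}{2\sqrt{3d}}\ge c_3\sqrt{rn_3}\,\log(n_1+n_2).$$

The number $u$ in (3) thus satisfies $u^2\ge\Delta^2+c_3^2\,rn_3\log^2(n_1+n_2)$. The proof of Theorem 4 bounds the failure probability by $e^{-u^2/2}$, which gives the claim. □
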